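# How Many Noise Values an Idempotent Algorithm Needs: Sharp Bounds for Cost-Independent Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

McEneaney's idempotent algorithm for stochastic control becomes finite only after the noise is restricted to finitely many values. Their number, $N$, then appears as an exponent in the growth of the min-plus expansion. We determine how small $N$ can be when the finite noise law is chosen from the dynamics alone and must serve all states, continuous controls and costs. The dynamics are random affine maps of an $n$-dimensional state and a $k$-dimensional control, which preserve a cube and have bounded transition densities. The costs are Lipschitz and semiconcave, as are minima of affine or quadratic forms with bounded coefficients. For $n\le 3$, the best $N$-point law has worst-case error of exact order $N^{-(n+k+4)/(4n+2k)}$. With $k=0$ this is $N^{-3/4}$ in the plane and $N^{-7/12}$ in space, against $N^{-1}$ and $N^{-2/3}$ for additive noise. The lower bound allows any cube-preserving affine maps as atoms, and a single noise law attains it for all large $N$, up to a logarithmic factor. For $n\ge4$ the classical rate $N^{-2/n}$ applies, up to a logarithm when $n=4$.

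## 1 Introduction

In [10], McEneaney used the min-plus distributive property to carry minima of affine or quadratic forms through the dynamic programming operator of a stochastic control problem. The noise there may range over a continuum, but an explicit algorithm is obtained only for a finite noise space. With $N$ noise values, $N^u$ controls and $M$ modes, a list of $N_t$ forms becomes a list of $N^uM(N_t)^N$ forms in one step. The analysis of the discretization is left open in [10].

The finite algorithm uses the same noise values and weights at every step, and the value functions to be integrated are not known at the outset. We therefore ask how accurate a finite law can be if it is fixed before the costs are given. The dynamics in [10] are affine, with random linear part as well as random translation. So one $N$-point law on affine maps must integrate every concave Lipschitz function of the next state, from every current state and control.

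Three approaches are available. One can quantize the noise [4], as in the construction of scenario trees [11], at a rate that deteriorates with the number of random coefficients. One can sample. By the entropy bound of Bronshtein [2], this gives error $N^{-1/2}$ for $n\le3$ and $N^{-2/n}$ for $n\ge5$; see [6] for recent sampling bounds in control with Lipschitz costs. Finally, one can adapt the scenarios to a given cost [5], which is a different problem from ours. The best lower bound known to us for $n\ge2$ is $N^{-2/n}$, which holds already for a single integral of a convex function [7]. For $k=0$, this leaves the exponent between $1/2$ and $1$ in the plane, and between $1/2$ and $2/3$ in space.

We show that neither end is correct. Let $E_N$ be the worst-case one-step error of the best $N$-point law, over cube-preserving affine dynamics whose transition densities are bounded by a fixed, sufficiently large constant. Then

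$$
E_N\asymp N^{-\gamma},\qquad \gamma\doteq\frac{n+k+4}{4n+2k}=\frac12+\frac{4-n}{4n+2k},\qquad\text{for } n\le3, \tag{1}
$$

with constants depending on $n$, $k$ and the density bound. Thus multiplicative noise is polynomially harder to discretize than additive noise exactly when $n\le3$. In the same dimensions, and only there, the sampling rate can be improved by a power of $N$.

The closest earlier work concerns approximation of zonoids by zonotopes. A concave function of one variable is, up to an affine term, a mixture of the functions $-|y-c|$. For $n=1$, accordingly, $\gamma$ is the zonoid exponent of Bourgain, Lindenstrauss and Milman [1], attained by Matoušek [9] and Siegel [15] with no density assumption. We do not claim that exponent as new. For $n\ge2$, concave functions are not bounded mixtures of ridge functions, and the cases $n=2,3$ of (1) appear to be new.

Our lower bound compares the metric entropy of the noise laws with that of the $N$-point laws. Entropy comparisons of this type are used for ridge functions in [16]. We avoid a logarithmic loss by combining Maurey's empirical method [12] with a randomized telescoping sum as in [13]. The upper bound follows the partial coloring scheme of [9], [15], including Siegel's treatment of unequal weights, applied to local pieces of a concave function.

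Section 2 defines the error and relates it to the dynamic program. The lower bound is proved in Section 3 and the upper bound in Section 4. Section 5 treats additive noise and $n\ge4$. Section 6 gives an example and lists what remains open.

## 2 Problem Definition and Discretization Error

Let $n\ge1$, $k\ge0$, $d\doteq n+k$, $D\doteq n+d$ and $I\doteq[-1,1]$. Thus $\gamma=(d+4)/(2D)$. The letters $c,C$, with or without subscripts, denote positive constants depending only on $n$ and $k$. The Euclidean norm is $|\cdot|$.

Consider the dynamics

$$
\xi_{t+1}=L^{\mu_t}_{w_t}(\xi_t,u_t),\qquad \xi_0=x\in I^n .
$$

Here $u_t\in U\subseteq I^k$, the mode $\mu_t$ lies in a finite set $\mathcal M$, and the $w_t$ are independent and identically distributed. Each $L^m_w$ is an affine map $v\mapsto Av+B$ of $v=(x,u)$. Let $\mathcal A$ be the set of affine maps which send $I^d$ into $I^n$. Equivalently, each row of $(A,B)$ has $\ell^1$ norm at most one. We identify a map with its array of coefficients, and write $[L]$ for the unit mass at $L$.

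Let $p^m$ be the law of $L^m_{w_t}$. We assume that each $p=p^m$ satisfies the following.

(A.1) $p$ is a probability measure on $\mathcal A$.

(A.2) For every $v\in I^d$, the law of $L(v)$ under $p$ has a density bounded by $\kappa$.

The class of such laws is denoted by $\mathcal P_\kappa$. The value functions are given by $V_T=\Psi$ and

$$
V_{t-1}(x)=\inf_{u\in U}\min_{m\in\mathcal M}\Big\{l(t-1,x,u,m)+\int V_t(L(x,u))\,dp^m(L)\Big\}. \tag{2}
$$

A running cost which depends on the noise is replaced by its mean. We assume that the costs are bounded and satisfy the following.

(A.3) Each of the functions $g=\Psi$ and $g=l(t,\cdot,u,m)$ satisfies, on $I^n$,
$$|g(x)-g(x')|\le\Lambda|x-x'|_\infty,\qquad g(x+h)+g(x-h)-2g(x)\le\Lambda|h|_\infty^2 .$$

Infima of affine or quadratic forms with bounded coefficients satisfy (A.3).

A discretization replaces each $p^m$ by a finitely supported probability measure $q^m$ on $\mathcal A$. This measure may depend on the mode, which changes only the weights in the algorithm of [10]. It may not depend on $x$, $u$, $t$ or the costs. Let $\widehat V_t$ be the resulting solution of (2).

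Let $\mathcal C$ be the set of concave, $1$-Lipschitz functions on $I^n$. Each extends to $\mathbb R^n$ with the same properties. Define

$$
\Delta(p,q)\doteq\sup_{v\in I^d}\ \sup_{V\in\mathcal C}\Big|\int V(L(v))\,d(p-q)(L)\Big|,
$$

$$
e_N(p)\doteq\inf_q\Delta(p,q),\qquad E_N\doteq\sup_{p\in\mathcal P_\kappa}e_N(p),
$$

where $q$ ranges over probability measures on $\mathcal A$ with at most $N$ atoms. The next result shows that $\Delta$ measures the error in the control problem.

**Theorem 2.1** *Under (A.1) and (A.3),*
$$\sup_{I^n}|V_0-\widehat V_0|\le(1+2\sqrt n)\,\Lambda T^2\max_m\Delta(p^m,q^m).$$
*Conversely, let $p,q$ be probability measures on $\mathcal A$. There is a one-mode, one-step problem with $U=I^k$ and $\Lambda=\sqrt n$, whose terminal cost is a finite minimum of affine forms, such that $\sup_{I^n}|V_0-\widehat V_0|\ge\Delta(p,q)/2$.*

PROOF. The inequalities in (A.3) are preserved by averages, by infima, and by composition with $x\mapsto L(x,u)$, which is nonexpansive in $|\cdot|_\infty$. Hence $V_t$ satisfies them with $\Lambda_t=(T-t+1)\Lambda$. It is the difference of the concave functions $V_t-\Lambda_t|x|^2/2$ and $-\Lambda_t|x|^2/2$, whose Lipschitz constants sum to at most $(1+2\sqrt n)\Lambda_t$. By (2),

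$$
\sup|V_{t-1}-\widehat V_{t-1}|\le\sup|V_t-\widehat V_t|+(1+2\sqrt n)\Lambda_t\max_m\Delta(p^m,q^m).
$$

Summing over $t$ gives the first assertion.

For the converse, suppose $\Delta(p,q)>0$. Finite minima of affine forms with slopes of norm at most one are uniformly dense in $\mathcal C$. So some such $\Psi$ and some $(x,u^*)$ satisfy $|\int\Psi(L(x,u^*))\,d(p-q)|\ge\Delta(p,q)/2$. Take the running cost to be $0$ at $u^*$ and $3\sqrt n$ at other controls. Since $\Psi$ oscillates by at most $2\sqrt n$, the control $u^*$ is optimal under both laws. $\square$

## 3 Lower Bound

The difficult noise laws will live on a $D$-dimensional family of maps. Let $\rho\doteq1/(d+1)$. Set $\pi(i)=i$ for $i\le n$, and $\pi(i)=1$ for $n<i\le d$. For $w=(a,b)\in\mathbb R^d\times\mathbb R^n$, let

$$
L_w(v)\doteq b+\sum_{i=1}^d a_iv_i\,\mathbf e_{\pi(i)}, \tag{3}
$$

where the $\mathbf e_i$ are coordinate vectors. We call the entries $A_{hi}$ with $h\ne\pi(i)$ *off-pattern*. They vanish for every $L_w$.

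We regard $W\doteq[-\rho,\rho]^D$ as a subset of $\mathcal A$ through (3), and let $\lambda$ be the uniform probability measure on $W$. Suppose $p=f\lambda$ is a probability measure with $f\le3/2$. Integrating in $b$ first shows that $p\in\mathcal P_{\kappa_0}$, where $\kappa_0\doteq(d+1)^n$.

Fix an integer $j\ge1$. Divide $W$ into $K\doteq2^{jD}$ cubes of side $\delta\doteq2\rho2^{-j}$, with centers $w_1,\dots,w_K$. Let $\psi(a,b)=\operatorname{sgn}b_1$ on $[-\frac12,\frac12]^D$ and $\psi=0$ elsewhere. Put

$$
\psi_i(w)\doteq\psi\Big(\frac{w-w_i}{\delta}\Big),\qquad \sigma_s\doteq\Big(\sum_{i=1}^Ks_i\psi_i\Big)\lambda\qquad(s\in\mathbb R^K).
$$

For $s\in\{-1,1\}^K$, the measure $\sigma_s$ has total mass zero and density bounded by one. Below, $\mathbf P$ and $\mathbf E$ refer to independent uniform signs $s_i$ unless stated otherwise.

We test measures at the single scale $\delta$. Write $\hat\phi(\zeta)=\int\phi(y)e^{-i\zeta\cdot y}dy$. Fix a nonzero real Schwartz function $\phi$ on $\mathbb R^n$ with $\hat\phi$ supported in $\{\zeta:1\le|\zeta_h|\le2\text{ for all }h\}$. For a finite signed measure $\sigma$ on affine maps, define

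$$
\mathcal R\sigma(v,y)\doteq\int\delta^{-n}\phi\Big(\frac{y-L(v)}{\delta}\Big)d\sigma(L).
$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are those of $L^1$ and $L^2$ over $I^d\times I^n$. In particular, $\|\cdot\|_1\le C\|\cdot\|_2$.

**Lemma 3.1** *There is $j_0=j_0(n,k)$ such that the following hold for $j\ge j_0$.*

*(i) For probability measures $p,q$ on $\mathcal A$, $\ \|\mathcal R(p-q)\|_1\le C\delta^{-2}\Delta(p,q)$.*

*(ii) For all affine maps $L,L'$,*
$$\|\mathcal R[L]\|_1\le C,\qquad\|\mathcal R[L]\|_2\le C\delta^{-n/2},\qquad\|\mathcal R[L]-\mathcal R[L']\|_2\le C\delta^{-n/2-1}|L-L'|.$$

*(iii) $\|\mathcal R(f\lambda)\|_2\le C\delta^{d/2}\|f\|_{L^2(\lambda)}$.*

*(iv) $\mathbf E\|\mathcal R\sigma_s\|_1\ge c\,\delta^{d/2}$.*

PROOF. For (i), fix $v$. Let $g(y)$ be the sign of $\mathcal R(p-q)(v,y)$, and set

$$
F(z)\doteq\delta^2\int_{I^n}g(y)\,\delta^{-n}\phi\Big(\frac{y-z}{\delta}\Big)dy .
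$$

The first and second derivatives of $F$ are bounded by $C$. Hence, on $I^n$, $F$ is the difference of the concave Lipschitz functions $F-C|z|^2$ and $-C|z|^2$. Therefore

$$
\delta^2\int_{I^n}|\mathcal R(p-q)(v,y)|\,dy=\int F(L(v))\,d(p-q)\le C\Delta(p,q).
$$

Integrating in $v$ gives (i). Part (ii) follows by rescaling $\phi$ and $\nabla\phi$.

For (iii), extend $f$ by zero to $\mathbb R^D$. By (3), the Fourier transform of $\mathcal R(f\lambda)(v,\cdot)$ on $\mathbb R^n$ is

$$
(2\rho)^{-D}\,\hat\phi(\delta\zeta)\,\hat f(\omega,\zeta),\qquad\text{where }\omega_i=v_i\zeta_{\pi(i)} .
$$

When $\hat\phi(\delta\zeta)\ne0$, the linear map $v\mapsto\omega$ has Jacobian of modulus at least $\delta^{-d}$. Plancherel's theorem and this change of variables give $\|\mathcal R(f\lambda)\|_2^2\le C\delta^d\iint|\hat f|^2d\omega\,d\zeta$, which is (iii).

For (iv), let $G(v,z)\doteq\int\psi(w)\phi(z-L_w(v))\,dw$. Since $L_w$ is linear in $w$,

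$$
\mathcal R(\psi_i\lambda)(v,y)=(2\rho)^{-D}\delta^d\,G\Big(v,\frac{y-L_{w_i}(v)}{\delta}\Big). \tag{4}
$$

The function $G(0,\cdot)$ is the convolution of $\phi$ with a nonzero, compactly supported function. The latter has an analytic Fourier transform, so $G(0,\cdot)\not\equiv0$. The Fourier transform of $G(0,\cdot)^2$ is supported in $[-4,4]^n$, and $4<2\pi$. By Poisson summation,

$$
\sum_{\nu\in\mathbb Z^n}G(0,z+\nu)^2=\int G(0,\cdot)^2>0\qquad\text{for all }z .
$$

By continuity and compactness, there are $r_0<\infty$ and $0<\tau\le1/(4d)$ such that

$$
\sum_{|\nu|_\infty\le r_0}G(v,z+\nu)^2\ge c\qquad\text{for all }z\in[0,1]^n,\ |v|_\infty\le\tau. \tag{5}
$$

Let $|v|_\infty\le\tau$ and $|y|_\infty\le\rho/4$. Fix one of the $2^{jd}$ values of $a$ that occur among the centers. Then $|y-L_{(a,0)}(v)|_\infty\le\rho/2$. The $b$-components of the centers with this $a$ form a grid of mesh $\delta$ filling $[-\rho,\rho]^n$. So, when $(r_0+2)\delta\le\rho/2$, the points $(y-L_{w_i}(v))/\delta$ include all points $z+\nu$ of (5), for some $z\in[0,1]^n$. Summing over $a$ and using (4),

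$$
\sum_i\mathcal R(\psi_i\lambda)(v,y)^2\ge c\,\delta^{2d}\,2^{jd}\ge c\,\delta^d .
$$

Khintchine's inequality gives $\mathbf E|\mathcal R\sigma_s(v,y)|\ge c\delta^{d/2}$. Integrating over these $(v,y)$ proves (iv). $\square$

From now on, $j\ge j_0$. We first show that a random perturbation is unlikely to be near any given function.

**Lemma 3.2** *There are $c_1,c_2>0$ such that, for every $F\in L^1(I^d\times I^n)$,*
$$\mathbf P\big(\|\mathcal R\sigma_s-F\|_1\le c_1\delta^{d/2}\big)\le Ce^{-c_2K}.$$

PROOF. The function $\Phi(s)\doteq\|\mathcal R\sigma_s-F\|_1$ is convex on $\mathbb R^K$. Since $\|\sum s_i\psi_i\|_{L^2(\lambda)}=|s|/\sqrt K$, Lemma 3.1(iii) shows that $\Phi$ has Lipschitz constant at most $\beta\doteq C\delta^{d/2}K^{-1/2}$. Also, $\Phi(s)+\Phi(-s)\ge2\|\mathcal R\sigma_s\|_1$, so $\mathbf E\Phi\ge c\delta^{d/2}$ by Lemma 3.1(iv).

Talagrand's inequality [17] states that a convex, $\beta$-Lipschitz function of independent signs satisfies $\mathbf P(|\Phi-\mathbf E\Phi|\ge\theta)\le Ce^{-c\theta^2/\beta^2}$. Apply it with $\theta=\mathbf E\Phi/2$. $\square$

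Next we count the $N$-point measures. Let $\mathcal A_\delta$ consist of the maps in $\mathcal A$ whose off-pattern entries have modulus at most $\delta$. Let $\mathcal Q_N$ be the set of nonnegative measures on $\mathcal A_\delta$ with mass at most one and at most $N$ atoms.

**Lemma 3.3** *Let $1\le N\le K$ and $0<\eta\le1/2$. Then $\mathcal R\mathcal Q_N$ is covered by at most $\exp\big(CN\log\frac{2K}{\eta N}\big)$ balls of radius $C\eta\,\delta^{-n/2}N^{-1/2}$ in $\|\cdot\|_2$.*

PROOF. Let $q\in\mathcal Q_N$. By splitting heavy atoms and adding atoms of zero mass, write $q=\sum_{i=1}^{2N}m_i[L_i]$ with $0\le m_i\le1/N$ and $L_i\in\mathcal A_\delta$.

For $r\ge0$, let $L^{(r)}$ be obtained by rounding each coefficient of $L$ down to a multiple of $\eta\delta2^{-r}$. For $r\ge1$, put $H_r(L)\doteq\mathcal R[L^{(r)}]-\mathcal R[L^{(r-1)}]$. By Lemma 3.1(ii),

$$
\mathcal R[L]=\mathcal R[L^{(0)}]+\sum_{r\ge1}H_r(L),\qquad\|H_r(L)\|_2\le C\eta\,\delta^{-n/2}2^{-r}. \tag{6}
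$$

Let $\tilde m_i$ be a random rounding of $m_i$ to an adjacent multiple of $\eta/N$, with mean $m_i$. Let $r_i$ take the value $r\ge1$ with probability $2^{-r}$. Take all these variables independent, and define

$$
Y_i\doteq\tilde m_i\Big(\mathcal R[L_i^{(0)}]+2^{r_i}H_{r_i}(L_i)\Big).
$$

By (6), $Y_i$ has mean $m_i\mathcal R[L_i]$. Moreover, it always lies within $C\eta\delta^{-n/2}/N$ of the fixed function $m_i\mathcal R[L_i^{(0)}]$. By independence, $\|\sum Y_i-\mathcal Rq\|_2^2$ has mean at most $C\eta^2\delta^{-n}/N$. The sum $\sum r_i$ has mean $4N$. By Markov's inequality, some realization satisfies both

$$
\Big\|\sum_iY_i-\mathcal Rq\Big\|_2\le C\eta\,\delta^{-n/2}N^{-1/2}\qquad\text{and}\qquad\sum_ir_i\le16N .
$$

It remains to count the possible sums $\sum Y_i$, as $q$ varies, subject to $\sum r_i\le16N$. Let $D'=n(d+1)$ be the number of coefficients of a map. For $L\in\mathcal A_\delta$, the map $L^{(0)}$ takes at most

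$$
(C/(\eta\delta))^D(C/\eta)^{D'-D}\le C\eta^{-D'}K
$$

values. Hence the multiset $\{L_i^{(0)}\}$ takes at most $(C\eta^{-D'}K/N)^{2N}$ values. List each multiset in a fixed order. There are then at most $(2+1/\eta)^{2N}$ choices of the $\tilde m_i$, at most $2^{16N}$ choices of the $r_i$, and at most $2^{16ND'}$ choices of the $L_i^{(r_i)}$. Since $L_i^{(r_i)}$ determines $L_i^{(r_i-1)}$, these data determine $\sum Y_i$. Their number is within the asserted bound. $\square$

A competing law may place atoms anywhere in $\mathcal A$. A second-moment test will show that atoms outside $\mathcal A_\delta$ are of no use.

**Lemma 3.4** *There is $c_3>0$ with the following property. Let $0<\alpha\le1/2$ and $1\le N\le K$ satisfy $N\log\frac{2K}{\alpha N}\le c_3K$. Let $p_0$ be such that $p_s\doteq p_0+\alpha\sigma_s$ is a probability measure on $W$ for all signs $s$. Then, with probability at least $1-Ce^{-c_2K/2}$,*
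$$e_N(p_s)\ge c\,\alpha K^{-\gamma}.$$

PROOF. Apply Lemma 3.3 with $\eta=c_4\alpha(N/K)^{1/2}$. Since $K\asymp\delta^{-D}$, we may choose $c_4$ so that each ball has $\|\cdot\|_1$-radius at most $\frac12c_1\alpha\delta^{d/2}$. The number of balls is at most $\exp(CN\log\frac{2K}{\alpha N})$, which is at most $e^{c_2K/2}$ when $c_3$ is small.

For each center $F$, apply Lemma 3.2 to $(F-\mathcal Rp_0)/\alpha$. By a union bound, with the stated probability,

$$
\|\mathcal R(p_s-q')\|_1\ge\tfrac12c_1\alpha\,\delta^{d/2}\qquad\text{for all }q'\in\mathcal Q_N. \tag{7}
$$

Suppose (7) holds. Let $q$ be any probability measure on $\mathcal A$ with at most $N$ atoms, and put $\varepsilon=\Delta(p_s,q)$. For an off-pattern entry $A_{hi}$,

$$
2A_{hi}^2=L(\mathbf e_i)_h^2+L(-\mathbf e_i)_h^2-2L(0)_h^2 .
$$

The function $y\mapsto-y_h^2/2$ belongs to $\mathcal C$, and $A_{hi}=0$ on $W$. Thus $\int A_{hi}^2\,dq\le4\varepsilon$. By Markov's inequality, $q(\mathcal A\setminus\mathcal A_\delta)\le C\varepsilon\delta^{-2}$.

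Let $q'\in\mathcal Q_N$ be the restriction of $q$ to $\mathcal A_\delta$. By Lemma 3.1(i) and (ii),

$$
\|\mathcal R(p_s-q')\|_1\le\|\mathcal R(p_s-q)\|_1+C\,q(\mathcal A\setminus\mathcal A_\delta)\le C\varepsilon\delta^{-2}.
$$

Comparison with (7) gives $\varepsilon\ge c\alpha\delta^{2+d/2}\ge c\alpha K^{-\gamma}$. $\square$

**Theorem 3.5** *Let $n\ge1$ and $k\ge0$.*

*(a) For every $N\ge1$, there is $p=f\lambda$ with $\frac12\le f\le\frac32$ such that $e_N(p)\ge cN^{-\gamma}$. In particular, $E_N\ge cN^{-\gamma}$ whenever $\kappa\ge\kappa_0$.*

*(b) There is one law $p=f\lambda$ with $\frac12\le f\le\frac32$ such that $e_N(p)\ge cN^{-\gamma}(\log N)^{-2-\gamma}$ for all sufficiently large $N$.*

PROOF. For (a), take $p_0=\lambda$ and $\alpha=1/2$. Fix $\theta\in(0,1]$ with $\theta\log(4/\theta)\le c_3$. Choose the least $j\ge j_0$ for which $N\le\theta K$ and the failure probability in Lemma 3.4 is less than one. Then $K\le CN$, and the lemma gives the result.

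For (b), indicate the level by an index $j$. Let $\alpha_j=1/(4j^2)$ and

$$
p\doteq\lambda+\sum_{j\ge1}\alpha_j\,\sigma^{(j)}_{s^{(j)}},
$$

with independent signs at all levels. Its density lies in $[\frac12,\frac32]$, because $\sum\alpha_j<\frac12$. Put $N_j=\lfloor K_j/j\rfloor$. For large $j$, the triple $(\alpha_j,N_j,K_j)$ satisfies the hypothesis of Lemma 3.4.

Apply that lemma conditionally on the signs at all other levels. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely $e_{N_j}(p)\ge cj^{-2}K_j^{-\gamma}$ for all large $j$. If $N_{j-1}<N\le N_j$, then $K_j\le CjN$, $j\le C\log N$ and $e_N(p)\ge e_{N_j}(p)$. This proves (b). $\square$

## 4 Upper Bound

We now show that Theorem 3.5(a) cannot be improved when $n\le3$. Three published results are used.

*Partial coloring* (Lovett and Meka [8, Theorem 4]). Let $z_1,z_2,\dots\in\mathbb R^S$ and $\theta_1,\theta_2,\dots\ge0$ satisfy $\sum e^{-\theta_i^2/16}\le S/16$. Then there is $\chi\in[-1,1]^S$, with at least $S/2$ coordinates equal to $\pm1$, such that $|\chi\cdot z_i|\le\theta_i|z_i|$ for all $i$. The statement in [8] has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

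*Entropy* (Bronshtein [2]). The convex, $1$-Lipschitz functions from $I^n$ to $[0,1]$ have a uniform $\varepsilon$-net of cardinality at most $\exp(C\varepsilon^{-n/2})$, for $0<\varepsilon\le1$.

*Moment matching* (Richter [14]). Given a probability measure and a finite-dimensional space $\mathcal E$ of integrable functions, some nonnegative measure with at most $\dim\mathcal E$ atoms has the same integrals on $\mathcal E$.

In this section, level $j\ge0$ refers to $\delta\doteq2^{-j}$. Partition $I^n$ into cubes $Q$ of side $\delta$, with centers $y_Q$. The first lemma bounds the total deviation of a concave function from its local tangent planes.

**Lemma 4.1** *For $V\in\mathcal C$, there are affine functions $\ell_Q$, numbers $a_Q\ge0$, and convex $1$-Lipschitz functions $g_Q:I^n\to[0,1]$ such that*
$$V(y_Q+\delta z)=\ell_Q(y_Q+\delta z)-a_Q\,g_Q(z)\quad(z\in I^n),\qquad\sum_Qa_Q\le C\delta^{2-n}.$$

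PROOF. Extend $V$ to $\mathbb R^n$. Let $\ell_Q\ge V$ be a supporting affine function at $y_Q$. Put $h=2n\delta$ and

$$
a_Q\doteq\sum_{i=1}^n\big[2V(y_Q)-V(y_Q+h\mathbf e_i)-V(y_Q-h\mathbf e_i)\big].
$$

This is the sum of the values of the nonnegative convex function $\ell_Q-V$ at the points $y_Q\pm h\mathbf e_i$. The convex hull of those points contains $y_Q+2\delta I^n$. Hence $z\mapsto(\ell_Q-V)(y_Q+\delta z)$ takes values in $[0,a_Q]$ on $2I^n$. Being convex, it is $a_Q$-Lipschitz on $I^n$. Divide it by $a_Q$ to obtain $g_Q$, taking $g_Q=0$ if $a_Q=0$.

Along a line of centers parallel to $\mathbf e_i$, the $i$th bracket telescopes. What remains is at most $4n$ increments of $V$ over distance $h$, with total at most $8n^2\delta$. There are $(2/\delta)^{n-1}$ such lines for each $i$. $\square$

Partition $I^d$ also into cubes of side $\delta$. For a center $v_0$ of this partition and a cube $Q$, define the level-$j$ *block*

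$$
\mathcal B(v_0,Q)\doteq\{L\in\mathcal A:L(v_0)\in Q\}.
$$

There are $2^{(j+1)D}$ blocks. For fixed $v_0$ they partition $\mathcal A$. If $p\in\mathcal P_\kappa$, each has $p$-measure at most $\kappa\delta^n$.

Let $\mathcal E_j$ be spanned by the products of an affine function of the coefficients of $L$ with the indicator of a block of level at most $j$. It contains the constants, and $\dim\mathcal E_j\le C2^{jD}$. We say that $q$ *matches $p$ to level $j$* if the two have the same integrals on $\mathcal E_j$.

For $L=(A,B)\in\mathcal B(v_0,Q)$, set $B'\doteq(L(v_0)-y_Q)/\delta\in\frac12I^n$. If $v=v_0+\delta v'$ with $v'\in\frac12I^d$, then $L(v)=y_Q+\delta(Av'+B')$ and $Av'+B'\in I^n$. By Lemma 4.1,

$$
V(L(v))=\ell_Q(L(v))-a_Q\,g_Q(Av'+B')\qquad\text{on }\mathcal B(v_0,Q). \tag{8}
$$

The first term is affine in the coefficients of $L$. Summing (8) over $Q$, we see that if $q\ge0$ matches $p\in\mathcal P_\kappa$ to level $j$, then

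$$
\Delta(p,q)\le C\kappa\delta^2. \tag{9}
$$

The next lemma removes a fixed fraction of the atoms at a cost much smaller than (9).

**Lemma 4.2** *Let $n\le3$ and $p\in\mathcal P_\kappa$. There is $C_0$ with the following property. Suppose a probability measure $q$ matches $p$ to level $j$ and has exactly $S\ge C_02^{jD}$ atoms. Then there is a probability measure $q'$, supported on at most $7S/8$ of these atoms and matching $p$ to level $j$, such that*
$$\Delta(q,q')\le C\sqrt\kappa\,S^{-1/2}\delta^{2-n/2}.$$

PROOF. Let $\mathcal G$ be the class of functions $(A,B')\mapsto g(Av'+B')$, where $g:I^n\to[0,1]$ is convex and $1$-Lipschitz and $v'\in\frac12I^d$. The domain consists of the pairs with $B'\in\frac12I^n$ and with rows of $A$ of $\ell^1$ norm at most one.

Bronshtein's bound and a grid in $v'$ give uniform $2^{-r}$-nets of $\mathcal G$ with at most $\exp(C2^{rn/2})$ elements. For $r=0$ use the net $\{0\}$. Taking differences of successive approximations, we obtain finite sets $\mathcal H_r$ such that every element of $\mathcal G$ is a sum $\sum_{r\ge1}h_r$ with $h_r\in\mathcal H_r$, and

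$$
\log|\mathcal H_r|\le C_12^{rn/2},\qquad\sup|h|\le3\cdot2^{-r}\quad(h\in\mathcal H_r).
$$

At least $S/2$ atoms of $q$ have mass at most $2/S$. Denote these by $L_1,\dots,L_{S'}$, with masses $q_i$. We apply partial coloring in $\mathbb R^{S'}$ to two families of vectors.

- For each $f$ in a basis of $\mathcal E_j$, take $(q_if(L_i))_i$, with threshold $0$.
- For each level-$j$ block $\mathcal B$, each $r\ge1$ and each $h\in\mathcal H_r$, take the vector with entries $q_ih(A_i,B_i')$ for $L_i\in\mathcal B$ and $0$ otherwise. Its threshold is $\theta_r=4(C_12^{rn/2}+r)^{1/2}\le C2^{rn/4}$.

The sum of $e^{-\theta^2/16}$ over all these vectors is at most

$$
\dim\mathcal E_j+2^{(j+1)D}\sum_{r\ge1}e^{-r}\le C2^{jD}.
$$

This is at most $S'/16$ if $C_0$ is large. We obtain a coloring $\chi$. After changing its sign if necessary, at least $S'/4\ge S/8$ of its coordinates equal $-1$.

Put $q'\doteq q+\sum_i\chi_iq_i[L_i]$. This measure is nonnegative and has at most $7S/8$ atoms. By the first family of constraints, it matches $p$ to level $j$. In particular, its mass is one.

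Since $q(\mathcal B)=p(\mathcal B)\le\kappa\delta^n$, a vector of the second family has squared norm at most $18\kappa\delta^n4^{-r}/S$. Thus, for every level-$j$ block $\mathcal B$ and every $G\in\mathcal G$,

$$
\Big|\int_{\mathcal B}G\,d(q'-q)\Big|\le C\Big(\frac{\kappa\delta^n}{S}\Big)^{1/2}\sum_{r\ge1}2^{-r(1-n/4)}\le C\Big(\frac{\kappa\delta^n}{S}\Big)^{1/2}. \tag{10}
$$

The series converges because $n\le3$.

Now fix $V\in\mathcal C$ and $v\in I^d$, and choose a center $v_0$ with $|v-v_0|_\infty\le\delta/2$. Integrate (8) against $q'-q$ and sum over $Q$. The affine terms vanish. By (10) and Lemma 4.1, the remaining terms total at most $C(\kappa\delta^n/S)^{1/2}\delta^{2-n}$. $\square$

**Theorem 4.3** *Let $n\le3$, $p\in\mathcal P_\kappa$ and $N\ge1$. There is a probability measure $q$ with at most $N$ atoms such that*
$$\Delta(p,q)\le C\sqrt\kappa\,N^{-\gamma}.$$
*The atoms may be taken in any given Borel subset of $\mathcal A$ of full $p$-measure.*

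PROOF. Enlarge $C_0$ so that $\dim\mathcal E_i\le C_02^{iD}$ for all $i$. If $N<C_0$, any single atom suffices, because $\Delta\le2\sqrt n$ and $\kappa\ge2^{-n}$. Otherwise, let $j$ be the largest integer with $C_02^{jD}\le N$, and let $J>j$.

Richter's theorem, applied on the given set, provides $q_J$ with at most $C_02^{JD}$ atoms which matches $p$ to level $J$. By (9), $\Delta(p,q_J)\le C\kappa4^{-J}$.

Suppose $q_{i+1}$ has at most $C_02^{(i+1)D}$ atoms and matches $p$ to level $i+1$. Apply Lemma 4.2 at level $i$ until fewer than $C_02^{iD}$ atoms remain. The number of applications is bounded in terms of $D$. The resulting $q_i$ matches $p$ to level $i$, and

$$
\Delta(q_{i+1},q_i)\le C\sqrt\kappa\,2^{-iD/2}\,2^{-i(2-n/2)}=C\sqrt\kappa\,2^{-iD\gamma}.
$$

Summing over $j\le i<J$ gives $\Delta(p,q_j)\le C\kappa4^{-J}+C\sqrt\kappa\,2^{-jD\gamma}$. Take $J$ large, and note that $2^{-jD}\le C/N$. $\square$

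Theorems 3.5(a) and 4.3 together prove (1) for every fixed $\kappa\ge\kappa_0$.

## 5 Additive Noise and Higher Dimensions

The remaining cases follow from classical arguments [2], [3], [7]. We include them for comparison with (1).

**Theorem 5.1** *(a) If $p\in\mathcal P_\kappa$ and the linear part $A$ is deterministic, then $e_N(p)\le C\kappa N^{-2/n}$.*

*(b) If $A=0$ and $B$ is uniform on $I^n$, then $e_N(p)\ge cN^{-2/n}$.*

*(c) For every $p$ satisfying (A.1), $e_N(p)\le CN^{-2/n}$ if $n\ge5$, and $e_N(p)\le CN^{-1/2}\log(N+1)$ if $n=4$.*

PROOF. For (a), we may assume $N\ge2^n$. Take the finest level with at most $N$ cubes $Q$. On each event $\{B\in Q\}$ of positive probability, replace $B$ by its conditional mean. Apply Lemma 4.1 to the concave function $V(Av+\cdot)$. The affine terms are integrated exactly, so the error is at most $\kappa\delta^n\sum a_Q\le C\kappa\delta^2$.

For (b), let $q$ have atoms $L_i$, and put $y_i=L_i(0)$. The function $F(y)=\min_i|y-y_i|^2$ is the difference of the concave Lipschitz functions $F-|y|^2$ and $-|y|^2$. Since it vanishes at the $y_i$, we have $2^{-n}\int_{I^n}F\le C\Delta(p,q)$. Balls of radius $cN^{-1/n}$ about the $y_i$ cover at most half of $I^n$, so the left side is at least $cN^{-2/n}$.

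For (c), consider the functions $L\mapsto V(L(v))-V(0)$, with $V\in\mathcal C$ and $v\in I^d$. By [2], they have uniform $\varepsilon$-entropy at most $C\varepsilon^{-n/2}$. Dudley's chaining bound [3] shows that the empirical measure of $N$ independent samples has expected error at most

$$
C\Big(\tau+N^{-1/2}+N^{-1/2}\int_\tau^1\varepsilon^{-n/4}d\varepsilon\Big)\qquad\text{for every }0<\tau\le1 .
$$

Take $\tau=N^{-2/n}$. $\square$

## 6 A Planar Example

For $n=2$ and $k=0$, the system (3) is

$$
\xi^1_{t+1}=a^1_t\,\xi^1_t+b^1_t,\qquad\xi^2_{t+1}=a^2_t\,\xi^2_t+b^2_t ,
$$

with $(a_t,b_t)\in[-\frac13,\frac13]^4$. Fix a small $\varepsilon>0$. By Theorems 3.5(a) and 2.1, there is a noise density, within a factor of two of the uniform one, with the following property. Every law with fewer than $c\varepsilon^{-4/3}$ atoms makes a one-step error greater than $\varepsilon$, at some state, for some terminal cost which is a finite minimum of affine forms with slopes of norm at most one. Allowing the atoms to be arbitrary maps in $\mathcal A$, rather than diagonal ones, does not change this.

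On the other hand, for each such density, $C\varepsilon^{-4/3}$ values of the original noise achieve one-step error $\varepsilon$ for all these terminal costs and all states at once. So $\varepsilon^{-4/3}$ is the order of the exponent $N$ which a cost-independent discretization puts into the recursion $N_{t-1}=N^uM(N_t)^N$, in the worst case.

The table gives the corresponding worst-case numbers of noise values for $k=0$ and fixed $\kappa\ge\kappa_0$, up to constants.

| State dimension | Additive noise | Random affine dynamics |
|---|---|---|
| $1$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-4/5}$ |
| $2$ | $\varepsilon^{-1}$ | $\varepsilon^{-4/3}$ |
| $3$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-12/7}$ |
| $4$ | $\varepsilon^{-2}$ | between $\varepsilon^{-2}$ and $\varepsilon^{-2}\log^2(1/\varepsilon)$ |
| $n\ge5$ | $\varepsilon^{-n/2}$ | $\varepsilon^{-n/2}$ |

For $n\le3$, continuous controls raise the count to $\varepsilon^{-(4n+2k)/(n+k+4)}$. This exponent tends to the sampling exponent $2$ as $k$ grows.

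Three questions remain. The lower bound also applies to the larger class in which (A.2) is dropped, but we do not know whether the upper bound survives there when $n=2,3$. The logarithmic gap at $n=4$ is open. Finally, Theorem 4.3 is an existence result, and we have not shown that its laws can be computed efficiently.
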